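\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pf}{\par\medskip\noindent\textbf{Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sign Cauchy Projections Are Universal for Learning from Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Sign Cauchy projections} compress a histogram to the signs of $k$ linear measurements. They were proposed as a substitute for the chi-square ($\chi^2$) kernel, because their collision probability is numerically close to a function of the $\chi^2$ similarity. We determine what a linear model on these bits can learn when the number of bins is unbounded. Consider any equicontinuous class of functions that is invariant under relabeling and subdividing the bins. Suppose that {\em some} algorithm, given the raw data and unlimited computation, learns the class from a dimension-free number of examples. Then so does a linear model on a dimension-free number of sign Cauchy bits. Conversely, every class that these bits approximate with bounded weights lies inside such a class.

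We also determine the worst-case cost. For a Lipschitz class that is learnable from $m$ examples, $\exp\exp(O(m\log m))$ bits suffice at constant accuracy. For some of these classes, every data-independent feature map needs $\exp\exp(\Omega(m/\log m))$ features. For the $\chi^2$ kernel itself the cost is small: $O(\epsilon^{-2}\log^2(1/\epsilon))$ bits reproduce any unit-norm decision function with error $\epsilon$, which is optimal up to the logarithmic factor.
\end{abstract}

\section{Introduction}

Documents, images and network traffic are often represented by histograms with a very large number $D$ of bins. Write $\Delta_D=\{u\in\mathbb{R}^D: u_i\geq0,\ \sum_iu_i=1\}$. Many similarities on $\Delta_D$ are used for learning~\cite{HB05,VZ12}. Two will appear throughout this paper, the $\chi^2$ similarity and the Jensen--Shannon similarity:
\begin{align}
\rho_{\chi^2}(u,v)&=\sum_{i=1}^D\frac{2u_iv_i}{u_i+v_i},\\
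J(u,v)&=\sum_{i=1}^D\big[(u_i+v_i)\log(u_i+v_i)-u_i\log u_i-v_i\log v_i\big].
\end{align}
Terms with $u_iv_i=0$ are zero. Other common choices are the Hellinger kernel $\sum_i\sqrt{u_iv_i}$ and the intersection kernel $\sum_i\min(u_i,v_i)$. One can also leave kernels behind and train a nonlinear model.

When the histograms are too large to store, they have to be compressed before anyone knows which model will work. We ask what is lost if the compression is one of the simplest available.

\subsection{Sign Cauchy Projections and Linear Learning}

Let $r_1,\dots,r_D$ be i.i.d.\ standard Cauchy variables, and put $x=\langle u,r\rangle$, $y=\langle v,r\rangle$. These projections are linear, so they can be maintained in a turnstile data stream~\cite{Indyk06}. Li, Samorodnitsky and Hopcroft~\cite{LSH13} proposed to keep the signs of $k$ independent projections and to pass them to a linear classifier. The kernel behind this method is
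\begin{align}
Q(u,v)=E\big(\sgn(x)\,\sgn(y)\big)=1-2\,\mathbf{Pr}\big(\sgn(x)\neq\sgn(y)\big).
\end{align}
They observed that the probability on the right is close to a function of $\rho_{\chi^2}$, and proved an error bound of $0.0192$ for binary data. The method performs well in experiments~\cite{LSH13,Li15,Li23}. However, an error in the kernel that stays fixed as $k$ grows gives no guarantee at small margins. It also says nothing about tasks for which $\rho_{\chi^2}$ is the wrong similarity.

We therefore study the predictors directly. With infinitely many bits, a linear predictor has the form
\begin{align}
g(u)=b+E\big(F(r)\,\sgn\langle u,r\rangle\big).
\end{align}
Let $\|g\|^2$ be the least value of $b^2+EF^2$ over all such representations. This is the norm in the reproducing kernel Hilbert space (RKHS) of $1+Q$. Given $k$ projection vectors $r^1,\dots,r^k$, the usual sampling argument~\cite{RR08} yields an unbiased linear model:
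\begin{align}\label{eqn_sample}
\hat g(u)=b+\frac1k\sum_{j=1}^kF(r^j)\,\sgn\langle u,r^j\rangle,\hspace{0.3in} E\big(\hat g(u)-g(u)\big)^2\leq\frac{\|g\|^2}{k}.
\end{align}
If $\|g\|\leq B$, averaged online gradient descent on the bits, run on $n$ examples, has expected absolute loss at most that of $g$ plus $B/\sqrt k+B\sqrt{2/n}$; see~\cite{SB14}. So the question is which functions can be approximated with $\|g\|$ bounded {\em independently of $D$}.

\subsection{Bin-Invariant Classes}

The similarities above do not change when bins are renamed, or when a bin is divided in the same proportions for all histograms. This is the invariance that Chentsov~\cite{Chentsov82} took as the basis of information geometry. Formally, a {\em splitting} $S:\Delta_D\to\Delta_{D'}$ is a nonnegative matrix with unit column sums and at most one nonzero entry in each row. Permuting bins and appending empty bins are special cases. Splittings preserve $l_1$ distances. Since $S^\top r$ again has i.i.d.\ Cauchy entries, $Q(Su,Sv)=Q(u,v)$.

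A {\em class} $\F$ consists of a nonempty set $\F_D$ of continuous functions $\Delta_D\to[-1,1]$ for each $D$. We call it
\begin{itemize}
\item {\em bin-invariant} if $\F_D=\{f\circ S: f\in\F_{D'}\}$ for every splitting $S:\Delta_D\to\Delta_{D'}$;
\item {\em equicontinuous} if its members, in all dimensions, share one modulus of continuity for the $l_1$ distance;
\item {\em learnable} if for each $\epsilon>0$ there is an $n$, independent of $D$, with the following property. Some algorithm maps $n$ i.i.d.\ examples $(u,\tau)$, from any distribution on $\Delta_D\times[-1,1]$, to a predictor $\hat f$ with $E|\hat f(u)-\tau|\leq\inf_{f\in\F_D}E|f(u)-\tau|+\epsilon$.
\end{itemize}
The individual functions need not have any symmetry. Bin-invariance says that the class as a whole does not prefer one binning to another.

All three properties hold for the RKHS unit balls of the $\chi^2$, acos-$\chi^2$, exponential-$\chi^2$, Hellinger, intersection and min-max kernels. The properties survive convex hulls and Lipschitz combinations of boundedly many functions. Hence such classes also contain soft nearest-prototype rules, and networks of bounded depth with $l_1$-bounded weights whose first layer computes similarities to learned prototypes.

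\subsection{The Power of Sign Cauchy Projections}

Our results are as follows.
\begin{enumerate}
\item \textbf{Universality} (Theorems~\ref{thm_upper} and~\ref{thm_char}). A class can be uniformly approximated, to every accuracy, by sign Cauchy predictors of dimension-free norm {\em if and only if} it is contained in a bin-invariant, equicontinuous, learnable class. One fixed set of streaming features therefore serves all these classes. At any fixed accuracy, each of them can be learned by convex optimization in time linear in the number of nonzero input entries.

\item \textbf{Worst-case optimality} (Theorem~\ref{thm_lower}). At constant accuracy, the number of bits for a Lipschitz class is at most doubly exponential in its sample complexity. No data-independent feature map avoids this growth, even with real-valued nonlinear features tailored to the class.

\item \textbf{A near-optimal rate for $\chi^2$} (Theorem~\ref{thm_chi2}). Although the two kernels differ by a fixed amount, the decision function of a $\chi^2$ SVM can be reproduced to {\em any} accuracy, with almost as few bits as any method needs features.
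\end{enumerate}

\subsection{Fixed Feature Maps in High Dimension}

A kernel is traditionally called universal if its RKHS is dense in the continuous functions on a fixed compact set~\cite{Steinwart01}. That notion lets the norm grow with $D$, and it does not separate sign Cauchy projections from sign normal projections ({\em sim-hash}~\cite{Charikar02}). We will see that sim-hash fails our requirement already for $\rho_{\chi^2}$.

In general, a learnable class need not embed with a large margin into any Hilbert space~\cite{BES02,FSSS03}. Kamath, Montasser and Srebro~\cite{KMS20} obtain approximate embeddings of size exponential in the VC dimension, but these depend on the class and on the data distribution. The feature maps of~\cite{VZ12,AKMVV15} serve one additive kernel at a time, and they transform each coordinate nonlinearly before projecting. Work on learning with symmetries, such as~\cite{MMM21}, mostly concerns target functions that are themselves invariant. The closest results in spirit that we know belong to topological dynamics, where various regularity classes of functions on large groups are shown to coincide~\cite{Ibarlucia16,BIT18}. Those results are qualitative and do not address learning. To our knowledge, no feature map on histograms was previously known to be universal in the present sense.

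\subsection{Paper Organization}

Section~\ref{sec_kernel} expands $Q$ and shows that it dominates every power of $J$. Section~\ref{sec_universal} proves universality, and Section~\ref{sec_lower} gives the matching lower bound. Section~\ref{sec_chi2} treats the $\chi^2$ kernel, and Section~\ref{sec_conclusion} concludes. The longer proofs are in the appendices. The letter $C$ denotes absolute constants.

\section{The Collision Kernel and the Jensen--Shannon Similarity}\label{sec_kernel}

For a positive definite (PD) kernel $K$, let $\|\cdot\|_K$ be its RKHS norm. Write $K'\succeq K$ if $K'-K$ is PD. We use four facts from~\cite{Aronszajn50}.
\begin{itemize}
\item If $K'\succeq cK$, then $\|f\|_{K'}\leq c^{-1/2}\|f\|_K$.
\item $\|f_1\cdots f_n\|_{K^n}\leq\prod_j\|f_j\|_K$, where $K^n$ is the pointwise power.
\item $\|f\|_{K_1+K_2}^2=\min\{\|f_1\|_{K_1}^2+\|f_2\|_{K_2}^2: f=f_1+f_2\}$.
\item The unit ball of a restricted kernel consists of the restrictions of the functions in the original unit ball.
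\end{itemize}

With $\im=\sqrt{-1}$ and $\omega\in\mathbb{R}$, define the PD kernel $H_\omega$ and the probability density $\kappa$ by
\begin{align}
H_\omega(u,v)=\sum_{i=1}^Du_i^{1/2+\im\omega}v_i^{1/2-\im\omega},\hspace{0.4in}\kappa(\omega)=\frac{2}{\pi(1+4\omega^2)}.
\end{align}
The usual additive kernels are mixtures of the $H_\omega$~\cite{HB05,VZ12}. In particular,
\begin{align}\label{eqn_spectra}
\rho_{\chi^2}=\int H_\omega\,\sech(\pi\omega)\,d\omega,\hspace{0.4in}J=\pi\int H_\omega\,\sech(\pi\omega)\,\kappa(\omega)\,d\omega.
\end{align}
The kernel $Q$ is not additive. It contains products of the $H_\omega$ of every degree.

\begin{theorem}\label{thm_kernel}
In every dimension,
\begin{align}\label{eqn_expansion}
Q=\frac{2}{\pi^2}\sum_{n=1}^\infty\frac{2^n}{n!}\int_{\mathbb{R}^n}\Big|\Gamma\Big(\frac n2+\im\sum_{j=1}^n\omega_j\Big)\Big|^2\prod_{j=1}^nH_{\omega_j}\,\kappa(\omega_j)\,d\omega_j.
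\end{align}
The term $n=1$ equals $\frac{4}{\pi^2}J$. Moreover, $1+Q\succeq16^{-n}J^n$ for all $n\geq0$.
\end{theorem}
\pf See Appendix~\ref{app_kernel}.\qed

So the additive part of the sign Cauchy kernel is exactly a multiple of the Jensen--Shannon similarity. The higher terms let us multiply functions. For constants $b_j$ and functions $f_j$, expanding the product and applying Theorem~\ref{thm_kernel} to each term gives
\begin{align}\label{eqn_product}
\Big\|\prod_{j=1}^n(b_j+f_j)\Big\|\leq\prod_{j=1}^n\big(|b_j|+4\|f_j\|_J\big).
\end{align}
The next lemma supplies the factors. They are averages of a function of the likelihood ratio between $u$ and a reference histogram $w$.

\begin{lemma}\label{lem_J}
Let $\psi(z)=\int_0^\infty(1-e^{-tz})\varphi(t)\,dt$, let $w\in\Delta_D$, and let $|e_i|\leq1$. Then
\begin{align}\notag
f(u)=\sum_{i:\,w_i>0}e_iw_i\,\psi(u_i/w_i)\hspace{0.2in}\text{satisfies}\hspace{0.2in}\|f\|_J^2\leq\int_0^\infty t^2\varphi(t)^2\,dt.
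\end{align}
In particular, $\|f\|_J\leq a$ when $\psi(z)=1-(1+z)^{-a}$ for an integer $a\geq1$.
\end{lemma}
\pf Put $\Phi_u(i,s)=(1-e^{-su_i})/s$. Then $J(u,v)=\sum_i\int_0^\infty\Phi_u\Phi_v\,ds$, because the $i$-th terms of both sides vanish at $u_i=0$ and have derivative $\log(1+v_i/u_i)$ in $u_i$. The substitution $t=w_is$ shows that $f(u)$ is the inner product of $\Phi_u$ with the function $e_isw_i^2\varphi(w_is)$. This function has squared norm $\sum_ie_i^2w_i\int t^2\varphi^2$.

For the last claim, take $\varphi=\varphi_a$, where $\varphi_a(t)=t^{a-1}e^{-t}/(a-1)!$. Then $t\varphi_a=a\varphi_{a+1}$, and $\varphi_{a+1}$ is a probability density bounded by 1.\qed

\section{Sign Cauchy Projections and Learnable Classes}\label{sec_universal}

\subsection{The Universality Theorem}

With independent uniform signs $\sigma_j$, define the worst-case Rademacher complexity
\begin{align}
R_m(\F)=\sup_D\ \sup_{u^1,\dots,u^m\in\Delta_D}E\sup_{f\in\F_D}\frac1m\sum_{j=1}^m\sigma_jf(u^j).
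\end{align}
Its connection with learning is standard.

\begin{lemma}\label{lem_rad}
A class is learnable if and only if $R_m\to0$. If $n$ examples suffice for accuracy $\epsilon$, then $R_m\leq\epsilon+n/m$.
\end{lemma}
\pf Empirical risk minimization has expected excess loss at most $2R_n$~\cite[Chapter 26]{SB14}. Conversely, fix $u^1,\dots,u^m$, draw $\sigma$, and let an example be $(u^j,\sigma_j)$ with $j$ uniform. The best function has loss $1-\sup_f\frac1m\sum_j\sigma_jf(u^j)$. With probability at least $1-n/m$ the test index was not seen in training, and then any predictor has expected loss at least 1.\qed

The proof of universality has two steps. The first shows that the bits can express every invariant comparison of $u$ with a few fixed histograms, which we call {\em landmarks}. For tuples $U=(u^1,\dots,u^m)$, write $SU=(Su^1,\dots,Su^m)$ and $\|U-V\|_1=\sum_j\|u^j-v^j\|_1$.

\begin{lemma}\label{lem_landmark}
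Let $m\geq2$, $0<\epsilon\leq1$ and $L\geq1$. Let $G$ be a $[-1,1]$-valued function on $m$-tuples of histograms, defined in all dimensions, such that for all splittings $S$,
\begin{align}\label{eqn_G}
G(SU)=G(U),\hspace{0.4in}|G(U)-G(V)|\leq\epsilon+L\|U-V\|_1.
\end{align}
Then for all $v^1,\dots,v^{m-1}\in\Delta_D$ there is a function $g$ with
\begin{align}\label{eqn_B}
\sup_{u\in\Delta_D}|G(u,v^1,\dots,v^{m-1})-g(u)|\leq11\epsilon,\hspace{0.2in}\|g\|\leq B=\exp\Big(\Big(\frac{2mL}{\epsilon}\Big)^{Cm}\Big).
\end{align}
\end{lemma}
\pf See Appendix~\ref{app_landmark}.\qed

The second step shows that every member of a learnable invariant class is close to a mixture of such comparisons.

\begin{theorem}\label{thm_upper}
Let $m,\epsilon,L,B$ be as in Lemma~\ref{lem_landmark}. Let $\F$ be a bin-invariant class whose members satisfy $|f(u)-f(v)|\leq\epsilon/m+L\|u-v\|_1$. Then for every $D$ and every $f\in\F_D$ there is a function $g$ with
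\begin{align}
\sup_{u\in\Delta_D}|f(u)-g(u)|\leq R_m(\F)+12\epsilon,\hspace{0.4in}\|g\|\leq B.
\end{align}
\end{theorem}
\pf We first record that the functions of norm at most $B$ are equicontinuous. For every $t>0$,
\begin{align}\notag
\mathbf{Pr}\big(\sgn(x)\neq\sgn(y)\big)\leq\mathbf{Pr}(|x|\leq t)+\mathbf{Pr}(|x-y|\geq t)\leq t+\|u-v\|_1/t.
\end{align}
Optimizing $t$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{eqn_holder}
|g(u)-g(v)|^2\leq8\|g\|^2\sqrt{\|u-v\|_1}.
\end{align}
These functions form a convex set. By the Hahn--Banach theorem in the space of continuous functions on $\Delta_D$, it suffices to prove
\begin{align}\label{eqn_dual}
\int f\,d\lambda\leq R_m(\F)+11\epsilon+\beta,\hspace{0.3in}\text{where }\ \beta=\sup_{\|g\|\leq B}\int g\,d\lambda,
\end{align}
for every signed Borel measure $\lambda$ of total variation 1.

Draw $u^1,\dots,u^m$ independently from $|\lambda|$, and label them by $\tau_j=\frac{d\lambda}{d|\lambda|}(u^j)\in\{-1,1\}$. For any tuple $U$ and any sign vector $s$, put
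\begin{align}\notag
\Psi(U,s)=\sup_{f'\in\F_D}\sum_{j=1}^ms_jf'(u^j),\hspace{0.3in}G_j(U,s)=\frac{\Psi(U,s)|_{s_j=1}-\Psi(U,s)|_{s_j=-1}}{2}.
\end{align}
For fixed $s$, the function $\Psi$ is lower semicontinuous, hence measurable. It satisfies (\ref{eqn_G}) by our two assumptions on $\F$. So does $G_j$. Moreover $|G_j|\leq1$, and $G_j$ does not depend on $s_j$.

We now replace the labels by independent random signs, one at a time. Let $s^{(j)}=(\tau_1,\dots,\tau_j,\sigma_{j+1},\dots,\sigma_m)$. Then
\begin{align}\notag
E\Psi(U,s^{(m)})\geq m\int f\,d\lambda,\hspace{0.4in}E\Psi(U,s^{(0)})\leq mR_m(\F).
\end{align}
Averaging over $\sigma_j$ gives
\begin{align}\notag
E\Psi(U,s^{(j)})-E\Psi(U,s^{(j-1)})=E\big(\tau_j\,G_j(U,s^{(j)})\big).
\end{align}
Condition on all points and signs with index other than $j$. The right side becomes $\int G_j\,d\lambda(u^j)$, with the other $m-1$ points acting as landmarks. By Lemma~\ref{lem_landmark} this is at most $11\epsilon+\beta$. Summing over $j$ and dividing by $m$ proves (\ref{eqn_dual}).\qed

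Differences of suprema like $G_j$ are the predictions of the minimax forecaster in transductive online learning~\cite{CS11}. What matters here is that they inherit the invariance of the class, even though $f$ does not.

\begin{theorem}\label{thm_char}
For any class $\F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\F$ is contained in a bin-invariant, equicontinuous, learnable class.
\item[(b)] For every $\epsilon>0$ there is a $B$ such that, in every dimension, each $f\in\F_D$ is uniformly within $\epsilon$ of a sign Cauchy predictor $g$ with $\|g\|\leq B$.
\end{enumerate}
\end{theorem}
\pf Assume (a), and work with the larger class. Lemma~\ref{lem_rad} gives an $m\geq2$ with $R_m\leq\epsilon$. Boundedness and equicontinuity give an $L$ as required in Theorem~\ref{thm_upper}. That theorem yields (b) with error $13\epsilon$.

Assume (b). Let $B_j$ be the bound for error $2^{-j}$, and let $B_0=0$. Write $[t]_a$ for the truncation of $t$ to $[-a,a]$. Let $\mathcal{G}$ consist of all functions
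\begin{align}\notag
\Big[\sum_{j\geq1}[h_j]_{3\cdot2^{-j}}\Big]_1,\hspace{0.3in}\|h_j\|\leq B_j+B_{j-1}.
\end{align}
Taking $h_j$ to be the difference of consecutive approximants, starting from zero, shows that $\F\subseteq\mathcal{G}$. Each norm ball is bin-invariant, by the invariance of $Q$ and the restriction property of kernels. Hence so is $\mathcal{G}$. Equicontinuity follows from (\ref{eqn_holder}) and the uniform convergence of the series. Finally, the contraction inequality gives
\begin{align}\notag
R_m(\mathcal{G})\leq\sum_{j\geq1}\min\big\{3\cdot2^{-j},\ (B_j+B_{j-1})\sqrt{2/m}\big\},
\end{align}
which tends to zero.\qed

\subsection{Normal Projections and Relabeling Are Not Enough}

Theorem~\ref{thm_char} is false for sim-hash, whether it is applied to $u$ or to $\sqrt u$. The functions $1,z,z^2,\sqrt z,z/(1+z)$ are linearly independent. So there are two finitely supported laws on $(0,\infty)$ with mean 1, equal values of $EZ^2$ and of $E\sqrt Z$, and different values of $E\frac{2Z}{1+Z}$. From each law generate $N$ vectors with i.i.d.\ entries, normalize them, and let $D\to\infty$. The cosines of all distinct pairs converge to one common value. Hence a sim-hash predictor of norm $B$ has averages over the two groups that differ by at most $B\sqrt{2/N}+o(1)$. But the $\chi^2$ similarity to the uniform histogram differs between the groups by a constant, and $N$ is arbitrary.

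Invariance under relabeling alone does not suffice for any kernel. Let $O_j$ be the set of histograms that are uniform on $4^j$ bins. These sets are at distance at least $3/2$ from each other. The functions $f_t(u)=\sum_{j\leq t}(1-2\,\mathrm{dist}(u,O_j))_+$ are Lipschitz and symmetric, and they form a class with $R_m=O(m^{-1/2})$. They realize all thresholds on about $\log_4D$ ordered points. The best margin of any embedding of thresholds tends to zero as the number of points grows~\cite{FSSS03}.

\section{A Matching Lower Bound for All Feature Maps}\label{sec_lower}

Consider $k$ arbitrary random functions on $\Delta_D$, whose joint law may depend on $D$ and on $\F$. We say that these features {\em represent $\F$ with error $\epsilon$} if every $f\in\F_D$ admits a linear combination $\hat g$ of the features and the constant 1 with
\begin{align}
E\big(\hat g(u)-f(u)\big)^2\leq\epsilon^2\hspace{0.2in}\text{for all }u\in\Delta_D.
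\end{align}
The coefficients may depend on $f$ and on the features drawn, and they may be arbitrarily large.

Fix $\epsilon_0=1/1600$. Let $\F$ be a bin-invariant class of 1-Lipschitz functions with $R_m\leq\epsilon_0/2$. By Theorem~\ref{thm_upper} and (\ref{eqn_sample}), it is represented with error $\epsilon_0$ by $\exp\exp(O(m\log m))$ sign Cauchy bits. Up to the logarithms in the top exponent, no method has a better guarantee.

\begin{theorem}\label{thm_lower}
For every $\delta>0$ there is a $c>0$ such that the following holds for all large $m$. There is a bin-invariant class of 1-Lipschitz functions with $R_m\leq\delta$ for which every representation with error $\epsilon_0$ needs
\begin{align}
k\geq\exp\exp(cm/\log m).
\end{align}
\end{theorem}
\pf See Appendix~\ref{app_lower}.\qed

A member of the hard class tests whether $u$ is near a relabeled and subdivided copy of a random code. The code has length $d$ and $e^{\Omega(d)}$ words, and any feature map needs $e^{\Omega(d)}$ features. Yet the code is rigid: any $O(\log d)$ of its words essentially determine the copy. For this reason about $\log d$ examples suffice for learning.

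\section{Sign Cauchy Projections for Chi-Square SVMs}\label{sec_chi2}

For the kernels that motivated the method, the term $n=1$ of Theorem~\ref{thm_kernel} already gives nearly optimal bounds. For example, $\|f\|\leq\frac\pi2\|f\|_J$, so a Jensen--Shannon SVM is reproduced exactly at a constant cost in norm.

\begin{theorem}\label{thm_chi2}
Let $0<\epsilon<1/4$. Every $f$ in the unit ball of the $\chi^2$ kernel is uniformly within $\epsilon$ of a function $g$ with
\begin{align}
\|g\|^2\leq\frac{\pi^2}{8}+2\log^2\frac2\epsilon.
\end{align}
Hence $O(\epsilon^{-2}\log^2(1/\epsilon))$ sign Cauchy bits represent this ball with error $\epsilon$. For the Hellinger kernel one can take $\|g\|^2\leq\log(2/\epsilon)$. For either kernel, any representation with error $\epsilon$ needs $\Omega(\epsilon^{-2})$ features.
\end{theorem}
\pf Let $T=\frac2\pi\log\frac2\epsilon$. Write $\rho_{\chi^2}=K_1+K_2$ by cutting the integral in (\ref{eqn_spectra}) into the parts $|\omega|\leq T$ and $|\omega|>T$. Then $f=g+h$ with $\|g\|_{K_1}\leq1$ and $\|h\|_{K_2}\leq1$. We have
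\begin{align}\notag
h(u)^2\leq K_2(u,u)\leq\frac4\pi e^{-\pi T}\leq\epsilon^2,\hspace{0.3in}Q\succeq\frac{4}{\pi^2}J\succeq\frac{8}{\pi^2(1+4T^2)}K_1.
\end{align}
This proves the norm bound, and (\ref{eqn_sample}) gives the number of bits.

A function of Hellinger norm 1 has the form $\sum_ie_iw_i\sqrt{u_i/w_i}$ with $w\in\Delta_D$ and $e_i=\pm1$. In the identity $\sqrt z=\frac{1}{2\sqrt\pi}\int_0^\infty(1-e^{-tz})t^{-3/2}dt$, keep only $\epsilon^2/4\leq t\leq4/\epsilon^2$. This changes $\sqrt z$ by at most $\epsilon(1+z)/2$, and so changes $f$ by at most $\epsilon$. Lemma~\ref{lem_J} gives $\|g\|_J^2\leq\frac1\pi\log\frac2\epsilon$, and therefore $\|g\|^2\leq\log\frac2\epsilon$.

For the lower bound, take $N=\lfloor1/(4\epsilon^2)\rfloor$ histograms with disjoint supports. Both unit balls realize every vector of values $\pm N^{-1/2}$ on them. For random signs, a subspace of dimension $k+1$ leaves mean squared error at least $(1-\frac{k+1}{N})/N$. Hence $k+1\geq3N/4$.\qed

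In particular, a dataset that the $\chi^2$ kernel separates with margin $\gamma$ is separated by the sign Cauchy kernel with margin $\Omega(\gamma/\log(2/\gamma))$, in every dimension.

\section{Conclusion}\label{sec_conclusion}

Sign Cauchy projections were introduced to imitate one similarity. We have shown that, with dimension-free cost, they approximate every equicontinuous bin-invariant class that any algorithm can learn, and that subclasses of these are the only classes they approximate with bounded norm. Two facts drive the proof. The collision kernel dominates all powers of the Jensen--Shannon similarity, and every member of a learnable invariant class is close to a mixture of comparisons with a few landmarks.

The doubly exponential bound is not a practical prescription. By Theorem~\ref{thm_lower}, it is the worst-case price of fixing the features before seeing the data. For the $\chi^2$, Jensen--Shannon and Hellinger kernels the price is at most polylogarithmic. We have not closed the gap between $m/\log m$ and $m\log m$ in the top exponent, and we have not shown that the logarithms in Theorem~\ref{thm_chi2} are necessary.

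\appendix

\section{Proof of Theorem~\ref{thm_kernel}}\label{app_kernel}

For $s,t>0$, let $M(s,t)=\sum_i\min(su_i,tv_i)$. Then $\|su+tv\|_1=s+t$ and $\|su-tv\|_1=s+t-2M$. The Cauchy characteristic function gives
\begin{align}\notag
E\big(\sin(sx)\sin(ty)\big)=\frac12e^{-s-t}\big(e^{2M(s,t)}-1\big)\geq0.
\end{align}
The integrals $\frac2\pi\int_{1/T}^T\sin(sx)\frac{ds}{s}$ are uniformly bounded and converge to $\sgn(x)$. By dominated and monotone convergence,
\begin{align}\notag
Q&=\frac{2}{\pi^2}\int_0^\infty\!\!\int_0^\infty e^{-s-t}\big(e^{2M}-1\big)\frac{ds\,dt}{st}\\\label{eqn_Qint}
&=\frac{2}{\pi^2}\sum_{n=1}^\infty\frac{2^n}{n!}\int_0^\infty\!\!\int_0^\infty e^{-s-t}M^n\frac{ds\,dt}{st}.
\end{align}
Integral formulas of the first kind are known for the signs of stable pairs; see~\cite{Molchanov09}.

Next, $\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$, and $e^{-|\xi|/2}$ is the characteristic function of $\kappa$. Hence
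\begin{align}\notag
M(s,t)=\int s^{1/2+\im\omega}\,t^{1/2-\im\omega}\,H_\omega(u,v)\,\kappa(\omega)\,d\omega.
\end{align}
Insert this into (\ref{eqn_Qint}). Since $|H_\omega|\leq1$, Fubini's theorem applies to each term. With $\Omega=\sum_j\omega_j$, the integrals over $s$ and $t$ give $\Gamma(n/2+\im\Omega)$ and its conjugate. This proves (\ref{eqn_expansion}). The identity $|\Gamma(1/2+\im\omega)|^2=\pi\,\sech(\pi\omega)$ and (\ref{eqn_spectra}) identify the term $n=1$.

For $a\geq1/2$, the product formula for the gamma function gives
\begin{align}\notag
\frac{|\Gamma(a+\im\Omega)|^2}{\Gamma(a)^2}=\prod_{l=0}^\infty\Big(1+\frac{\Omega^2}{(a+l)^2}\Big)^{-1}\geq\sech(\pi\Omega)\geq2^{1-n}\prod_{j=1}^n\sech(\pi\omega_j).
\end{align}
The first inequality holds because the product increases with $a$. The second follows from $\cosh(\xi+\xi')\leq2\cosh\xi\cosh\xi'$. Every product of kernels $H_\omega$ is PD. By (\ref{eqn_spectra}), the $n$-th term of (\ref{eqn_expansion}) therefore dominates $c_nJ^n$, where
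\begin{align}\notag
c_n=\frac{4}{\pi^2}\,\frac{\Gamma(n/2)^2}{\pi^n\,n!}.
\end{align}
Finally, $c_1=4/\pi^2$, $c_2=2/\pi^4$, and
\begin{align}\notag
\frac{c_{n+2}}{c_n}=\frac{n^2}{4\pi^2(n+1)(n+2)}\geq\frac{1}{24\pi^2}>\frac1{256}.
\end{align}
So $c_n\geq16^{-n}$ for all $n\geq1$.

\section{Proof of Lemma~\ref{lem_landmark}}\label{app_landmark}

We summarize $u$ by a probability vector $p(u)$ whose length does not depend on $D$. We then approximate $G$ by a polynomial in $p(u)$.

\paragraph{Tuples of smaller mass.} Extend $G$ to tuples of nonnegative vectors of mass at most 1, as follows. Append $m$ new bins, and put the missing mass of the $j$-th vector into the $j$-th new bin. The extension satisfies (\ref{eqn_G}) with $2L$ in place of $L$. Two further operations leave it unchanged. We may merge bins whose vectors of $m$ masses are proportional, since this undoes a splitting. We may also delete a bin that is used by at most one vector, since this merges it with that vector's appended bin.

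\paragraph{The summary.} Set
\begin{align}\notag
\delta=\epsilon/L,\hspace{0.25in}q=\lceil\delta^{-2}\rceil,\hspace{0.25in}\Lambda=\lceil mq/\delta\rceil,\hspace{0.25in}w=\frac{1}{m-1}\sum_{j=1}^{m-1}v^j.
\end{align}
Delete the bins with $w_i=0$. Every other bin carries the masses $w_i\cdot(z_i,a_i)$, where $z_i=u_i/w_i$ and $a_i=(v_i^j/w_i)_{j<m}$. The entries of $a_i$ sum to $m-1$. Round each of them down to a multiple of $\delta/m$, and call the result $\bar a_i$. It does not depend on $u$, and it takes at most $(2m^2/\delta)^m$ values.

We round $z_i$ in a smoother way. Let $N_i$ have the negative binomial law
\begin{align}\notag
\mathbf{Pr}(N_i=l)=b_l(z_i),\hspace{0.3in}b_l(z)=\binom{l+q-1}{l}\frac{z^l}{(1+z)^{l+q}}.
\end{align}
Its mean is $qz_i$ and its variance is $qz_i(1+z_i)$. Split bin $i$ into parts $(i,l)$ with fractions $b_l(z_i)$, for $0\leq l\leq\Lambda$, and one overflow part. Now change the tuple in three ways.
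\begin{enumerate}
\item Remove the landmarks' mass from the overflow parts. By Markov's inequality, the $l_1$ cost is at most $m\sum_iw_iqz_i/\Lambda\leq\delta$.
\item In the other parts, replace $a_i$ by $\bar a_i$. The cost is at most $\delta$.
\item In part $(i,l)$, replace $z_i$ by $l/q$. The cost is at most
\begin{align}\notag
\sum_iw_i\,E|N_i/q-z_i|\leq\sum_iw_i(1+z_i)/\sqrt q\leq2\delta.
\end{align}
\end{enumerate}
No vector gains total mass. For the third change, this holds because $E(N_i\mid N_i\leq\Lambda)\leq qz_i$. So $G$ changes by at most $\epsilon+2L\cdot4\delta=9\epsilon$.

Only the first vector still uses the overflow parts, so we delete them. We also merge all parts with the same pair $(\bar a_i,l)$. The resulting tuple $U(u)$ has one bin for each pair $(a,l)$, with masses $p_{a,l}(u)\cdot(l/q,a)$, where
\begin{align}\notag
p_{a,l}(u)=\sum_{i:\,\bar a_i=a}w_i\,b_l(u_i/w_i).
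\end{align}
Append the coordinate $1-\sum_{a,l}p_{a,l}(u)$. This gives a probability vector $p(u)$ of length $N\leq(\Lambda+1)(2m^2/\delta)^m+1$. With $L'=2L(\Lambda/q+m)$, we have shown that
\begin{align}\notag
|G(u,v^1,\dots,v^{m-1})-G(U(u))|&\leq9\epsilon,\\\notag
|G(U(u))-G(U(u'))|&\leq\epsilon+L'\|p(u)-p(u')\|_1.
\end{align}

\paragraph{The polynomial.} For $p\in\Delta_N$, define
\begin{align}\notag
W(p)=\min\Big\{1,\ \inf_{u'\in\Delta_D}\big[G(U(u'))+L'\|p-p(u')\|_1\big]\Big\}.
\end{align}
This function is $L'$-Lipschitz, it is bounded by 1 in absolute value, and $|W(p(u))-G(U(u))|\leq\epsilon$. Let $\hat p$ be the empirical distribution of $n=\lceil N(L'/\epsilon)^2\rceil$ independent draws from $p(u)$, and let $g(u)=EW(\hat p)$ be the Bernstein polynomial. Since $E\|\hat p-p(u)\|_1\leq\sqrt{N/n}$, we have $|g(u)-W(p(u))|\leq\epsilon$. The total error is $11\epsilon$.

It remains to bound $\|g\|$. By the binomial theorem,
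\begin{align}\notag
b_l(z)=b_l(0)-\binom{l+q-1}{l}\sum_{h=0}^l(-1)^h\binom lh\big(1-(1+z)^{-q-h}\big).
\end{align}
By Lemma~\ref{lem_J}, each $p_{a,l}$ is a constant in $[0,1]$ plus a function of $J$-norm at most $2^{l+q}2^l(q+l)\leq8^{q+\Lambda}$. The appended coordinate has the same form, with the bound $N8^{q+\Lambda}$. The polynomial $g$ is a sum of $N^n$ products of $n$ coordinates, with coefficients in $[-1,1]$. So (\ref{eqn_product}) gives
\begin{align}\notag
\|g\|\leq\big(5N^2\,8^{q+\Lambda}\big)^n.
\end{align}
Put $X=2mL/\epsilon\geq4$. Then $q,\Lambda,L'\leq X^{O(1)}$ and $N,n\leq X^{O(m)}$, which proves (\ref{eqn_B}).

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

Let $d$ be large, and set
\begin{align}\notag
\eta=1/200=8\epsilon_0,\hspace{0.3in}s=\lceil64\log(5d^2)\rceil,\hspace{0.3in}N=\lfloor e^{\eta d/512}\rfloor.
\end{align}
We use $2d$ bins $\iota=(i,b)$, with position $i\leq d$ and bit $b\in\{0,1\}$. Identify a word $c\in\{0,1\}^d$ with the set of bins $\{(i,c_i):i\leq d\}$, and let $h(c)\in\Delta_{2d}$ be uniform on this set.

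\subsection{A Random Code}

There is a code $\mathcal{C}\subset\{0,1\}^d$ with $N$ words and the following properties.
\begin{enumerate}
\item[(P1)] Distinct codewords satisfy $\|h(c)-h(c')\|_1\geq1/2$.
\item[(P2)] Let $\mu(A)=\frac1N\sum_{c\in\mathcal{C}}(-1)^{\sum_{i\in A}c_i}$. For each $1\leq l\leq d$, the average of $\mu(A)^2$ over the sets $A$ of size $l$ is at most $4d/N$.
\item[(P3)] Take any two lists $c^1,\dots,c^s$ and $\tilde c^1,\dots,\tilde c^s$, each made of distinct codewords. Define the patterns $P(\iota)=(1\{\iota\in c^j\})_{j\leq s}$ and $\tilde P(\iota)=(1\{\iota\in\tilde c^j\})_{j\leq s}$. We can mark at most $2\eta d$ bins as {\em bad} so that the following holds for all good bins $\iota,\tilde\iota$. The patterns $P(\iota)$ and $\tilde P(\tilde\iota)$ each have at least $s/4$ ones, and they differ in at least $s/4$ places if $\iota\neq\tilde\iota$.
\end{enumerate}

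To see this, draw $N$ independent uniform words. By Hoeffding's inequality, (P1) fails with probability at most $N^2e^{-d/8}=o(1)$. The $d$ averages in (P2) have total expectation $d/N$, so (P2) fails with probability at most $1/4$.

For (P3), fix the indices of the two lists. Call a single position {\em defective} if the requirement fails for its two bins. Its four patterns have enough ones except with probability $4e^{-s/8}$. The distance between $P(i,b)$ and $\tilde P(i,1-b)$ counts the $j$ with $c^j_i=\tilde c^j_i$. Its mean is at least $s/2$. Each random bit enters at most two of the $s$ comparisons, so the squared bounded differences sum to at most $4s$. By McDiarmid's inequality, the count is below $s/4$ with probability at most $e^{-s/32}$.

Call a pair of distinct positions {\em defective} if the distance requirement fails for a bin at one position and a bin at the other. Each such distance is binomial with parameters $s$ and $1/2$, and the pair is defective with probability at most $4e^{-s/8}$.

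So each of at most $d^2$ sets of positions is defective with probability at most $5e^{-s/32}$, and these events are independent for disjoint sets. The probability of finding $t=\lceil\eta d/2\rceil$ disjoint defective sets is at most
\begin{align}\notag
(5d^2e^{-s/32})^t\leq e^{-s\eta d/128}.
\end{align}
There are at most $N^{2s}\leq e^{s\eta d/256}$ pairs of lists. With probability $1-o(1)$, therefore, every maximal disjoint family of defective sets covers at most $\eta d$ positions. Such a family meets every defective set. Marking the bins at its positions as bad gives (P3).

\subsection{The Class and Its Rigidity}

Let $\F_D$ consist of the functions
\begin{align}\notag
f_{S,T}(u)=\max_{c\in\mathcal{C}}\big(\eta-\|Su-Th(c)\|_1\big)_+,
\end{align}
where $S:\Delta_D\to\Delta_{D'}$ and $T:\Delta_{2d}\to\Delta_{D'}$ are splittings and $D'$ is arbitrary. These functions are 1-Lipschitz, and $f_{AS,AT}=f_{S,T}$ for every splitting $A$.

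Any two splittings $S_1,S_2$ of $\Delta_D$ have a common refinement $A_1S_1=A_2S_2$. Its bins are the pairs of parts of one original bin, taken with the product of the two fractions, together with a separate bin for each zero row of $S_1$ or $S_2$. The identities $f_{S,T}\circ S_0=f_{SS_0,T}$ and $f_{S_1,T}=f_{A_2,A_1T}\circ S_2$ show that $\F$ is bin-invariant.

\begin{lemma}\label{lem_rigid}
Let $T,\tilde T:\Delta_{2d}\to\Delta_{D'}$ be splittings. Suppose that $\|Th(c^j)-\tilde Th(\tilde c^j)\|_1\leq2\eta$ for all $j\leq s$, for two lists as in (P3). Then $\|Th(c)-\tilde Th(c)\|_1\leq1/10$ for every word $c$.
\end{lemma}
\pf For each target bin $e$, write $(Th(c))_e=w_e1\{\iota_e\in c\}$ and $(\tilde Th(c))_e=\tilde w_e1\{\tilde\iota_e\in c\}$. For a zero row, the weight is zero and the source bin is arbitrary. The weights coming from any one source bin sum to $1/d$. Put
\begin{align}\notag
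\xi_e=\frac1s\big\|w_eP(\iota_e)-\tilde w_e\tilde P(\tilde\iota_e)\big\|_1,\hspace{0.3in}\text{so that}\hspace{0.2in}\sum_e\xi_e\leq2\eta.
\end{align}
By (P3), $w_e\leq\tilde w_e+4\xi_e$ if $\iota_e$ is good, and $\tilde w_e\leq w_e+4\xi_e$ if $\tilde\iota_e$ is good. If both are good and they are different, then also $\min(w_e,\tilde w_e)\leq4\xi_e$.

The $e$-th entry of $Th(c)-\tilde Th(c)$ has absolute value at most $\max(w_e,\tilde w_e)$, and at most $|w_e-\tilde w_e|$ when $\iota_e=\tilde\iota_e$. In every case it is therefore bounded by
\begin{align}\notag
8\xi_e+w_e1\{\iota_e\text{ is bad}\}+\tilde w_e1\{\tilde\iota_e\text{ is bad}\}.
\end{align}
The sum over $e$ is at most $16\eta+2\eta+2\eta=1/10$.\qed

\subsection{The Rademacher Complexity}

Fix $u^1,\dots,u^m\in\Delta_D$ with $m\geq2$. We begin with a bound on overlaps. Fix an index set $V\subseteq\{1,\dots,m\}$ and subsets $V_1,\dots,V_a\subseteq V$. Consider all splittings $S$, and all vectors of the form $v^j_e=w_e1\{j\in V_{\iota_e}\}$ with $w_e\geq0$ and $\sum_ew_e\leq2$. We claim that
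\begin{align}\label{eqn_overlap}
E\sup_{S,w,\iota}\ \sum_{j\in V}\sigma_j\sum_e\min\big((Su^j)_e,v_e^j\big)\leq C\sqrt{|V|\log(2a)}.
\end{align}
Let $Z_\iota(i,t)=\sum_{j\in V_\iota}\sigma_j1\{t<u_i^j\}$ and $Y_i=\int_0^\infty\max_\iota Z_\iota(i,t)^2dt$. Zero rows of $S$ contribute nothing. If $e$ is a part of bin $i$ with fraction $\theta_e>0$, its contribution is
\begin{align}\notag
\theta_e\int_0^{w_e/\theta_e}Z_{\iota_e}(i,t)\,dt\leq\sqrt{w_e\theta_eY_i}.
\end{align}
By the Cauchy--Schwarz inequality, the total is at most $\sqrt{2\sum_iY_i}$. The sub-Gaussian maximal inequality gives $E\max_\iota Z_\iota(i,t)^2\leq C\log(2a)\sum_{j\in V}1\{t<u_i^j\}$. Integrating over $t$ and summing over $i$ proves (\ref{eqn_overlap}).

Now take a pair $(S,T)$. Call $j$ {\em active} if $f_{S,T}(u^j)>0$. By (P1), an active index has a unique codeword $c$ with $\|Su^j-Th(c)\|_1<\eta$. Choose a set $I$ of active indices with distinct codewords, as large as possible subject to $|I|\leq s$. Group the pairs $(S,T)$ according to $I$. There are at most $(m+1)^s$ groups. If $I$ is empty, the function vanishes on the sample. In the other groups we will write
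\begin{align}\label{eqn_form}
f_{S,T}(u^j)=\big(\eta-\|Su^j-v^j\|_1\big)_+\hspace{0.2in}\text{for all }j.
\end{align}
This holds whenever each $v^j$ is the image under $Th$ of a codeword, and this codeword is the correct one for every active $j$.

{\em Case $0<|I|<s$.} Cluster the sample by the nearest point $u^i$ with $i\in I$, breaking ties by index. The clusters depend only on $I$. An active point is within $2\eta$ of the representative of its codeword, and at least $1/2-2\eta$ from the other representatives. So (\ref{eqn_form}) holds with $v^j$ constant on each cluster. Apply (\ref{eqn_overlap}) with $a=1$ to each cluster. The bounds add up to at most $C\sqrt{sm}$.

{\em Case $|I|=s$.} Fix one pair $(\tilde S,\tilde T)$ in the group, and let $c(j)$ minimize $\|\tilde Su^j-\tilde Th(c)\|_1$ over $c\in\mathcal{C}$. Let $(S,T)$ be any pair in the group. Passing to a common refinement changes no distances, so we may assume $S=\tilde S$. The points indexed by $I$ then provide the hypothesis of Lemma~\ref{lem_rigid}. If $j$ is active for $(S,T)$ with codeword $c$, it follows that $\|Su^j-\tilde Th(c)\|_1\leq\eta+1/10<1/4$. By (P1), $c=c(j)$. So (\ref{eqn_form}) holds with $v^j=Th(c(j))$, and the words $c(j)$ are common to the whole group. Apply (\ref{eqn_overlap}) with the $2d$ sets $V_\iota=\{j:\iota\in c(j)\}$. This gives the bound $C\sqrt{m\log d}$.

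The right side of (\ref{eqn_form}) is a 2-Lipschitz function of the overlap $\sum_e\min((Su^j)_e,v^j_e)$. By the contraction inequality, each group has normalized Rademacher average at most $C\sqrt{(\log d)/m}$. The supremum over a group changes by at most $2/m$ when one sign is flipped. Taking the maximum over all groups therefore adds at most $\sqrt{2s\log(m+1)/m}$. We conclude that
\begin{align}\label{eqn_Rm}
R_m(\F)\leq C\sqrt{\frac{\log d\,\log m}{m}}.
\end{align}

\subsection{The Number of Features}

The last step averages over a symmetry group, as is common in lower bounds for kernel methods (see, e.g.,~\cite{DLS14}). Take $D=2d$, and regard all functions as functions on the cube $\{0,1\}^d$ through the map $h$. Let $\|\cdot\|_2$ refer to the uniform measure on the cube.

A symmetry $\pi$ of the cube permutes positions and flips bits, so it permutes the $2d$ bins. Hence $\F_{2d}$ contains a function $f_\pi$ with values in $[0,\eta]$ that equals $\eta$ on $\pi\mathcal{C}$ and vanishes at Hamming distance $d/4$ or more from $\pi\mathcal{C}$. Let $\ell_\pi(g)$ be the average of $g$ over $\pi\mathcal{C}$ minus its average over the cube. Then $\ell_\pi(f_\pi)\geq\eta(1-Ne^{-d/8})\geq3\eta/4$.

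Suppose $k$ random features represent $\F$ with error $\epsilon_0=\eta/8$, and let $\hat g_\pi$ be the combination that represents $f_\pi$. Then
\begin{align}\notag
E\,\ell_\pi(\hat g_\pi)\geq\eta/2,\hspace{0.4in}E\|\hat g_\pi\|_2^2\leq4\eta^2.
\end{align}
Let $\phi$ be any function with $\|\phi\|_2=1$ and Fourier coefficients $\hat\phi(A)$. In the average of $\ell_\pi(\phi)^2$ over $\pi$, the bit flips remove all cross terms. So (P2) gives
\begin{align}\notag
\mathop{\mathrm{avg}}_\pi\ \ell_\pi(\phi)^2=\sum_{A\neq\emptyset}\hat\phi(A)^2\mathop{\mathrm{avg}}_{|A'|=|A|}\mu(A')^2\leq\frac{4d}{N}.
\end{align}
Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of the span of the features and the constant. It has at most $k+1$ elements, and it does not depend on $\pi$. We have $\ell_\pi(\hat g_\pi)\leq\|\hat g_\pi\|_2\big(\sum_l\ell_\pi(\phi_l)^2\big)^{1/2}$. Average over $\pi$ and over the features, and apply the Cauchy--Schwarz inequality:
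\begin{align}\notag
\frac\eta2\leq2\eta\sqrt{\frac{4d(k+1)}{N}},\hspace{0.3in}\text{that is,}\hspace{0.2in}k+1\geq\frac{N}{64d}=e^{\Omega(d)}.
\end{align}
Finally, choose $d=\lfloor\exp(\delta^2m/(C^2\log m))\rfloor$ with $C$ from (\ref{eqn_Rm}). Then $R_m(\F)\leq\delta$, and the theorem follows.

\end{document}
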